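# Omitting the Order: A Sparse Vector Technique with No Cap on Positives, for Monotone Queries with Fading or Ranked Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse vector technique (SVT) pays for every positive answer. Liu et al. append negative queries to the queue and ask them again, and they attribute the accuracy of SVT to what it leaves unsaid. We show that leaving out one more thing, the *order* of the positives, can reduce the error exponentially.

Consider $m$ threshold queries whose values can only increase as other queries turn positive. Suppose that a record's total influence on the waiting queries is at most $b$ at any time, and that its influence on a query only fades while that query waits. Fading is automatic when one tests whether shrinking counts have fallen below their thresholds. We perturb each threshold once, traverse the queue until nothing changes, and release only the final set of positives.

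For $\varepsilon\le1$, this algorithm is $(\varepsilon,\delta)$-differentially private with error $O(b\log(m/\beta)\log(1/\delta)/\varepsilon)$, where $\beta$ is the failure probability. The bound holds however many positives occur and however many of them one record affects. A similar bound holds for records that move down ranked lists. In contrast, already for $b=1$, any mechanism that releases an accurate order needs error $\Omega(\min\{\sqrt m/\varepsilon,1/\delta\})$ in the worst case. For shrinking counts we also give a purely private variant with exponential noise, whose error grows with the square root of the largest threshold.

## 1 Introduction

The sparse vector technique [1, 2] compares a sequence of queries with thresholds and reports one bit for each. Its privacy cost is governed by a cap $c$ on the number of positive answers. The noise grows like $c$ under pure differential privacy (DP) and like $\sqrt c$ under approximate DP.

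Liu et al. [3] argue that SVT should benefit from disclosing so little. They use exponential noise, and they introduce an *appending strategy*, in which a negative query returns to the queue for another traverse. Their noise scale is still proportional to $c$. This leaves a natural question: how much accuracy can be gained by saying less?

Appending matters most when a positive answer changes the other queries. Removing a vertex lowers the degrees of its neighbors. Lowering one price draws demand away from other goods. Selecting an item frees its users to support other items. In such processes the analyst wants the state in which traversing stops. Almost every query may turn positive on the way, and one record may affect many of them, although it affects only a few at any one time.

Our first contribution is a privacy analysis of that final state. For monotone queries, the final set of positives does not depend on the order of the comparisons. A query therefore matters only at the state where everything else has stopped without it. We bound the privacy loss by a sum over these states, which we call the *exposure*. The main technical result is that the exposure has an exponential tail on the scale of a single traverse.

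Our second contribution shows that omitting the order is essential. If the order is released, the classical $\sqrt m$ dependence is unavoidable. Thus no analysis that protects the whole transcript can give our upper bound.

In summary, for $\varepsilon\le1$ we prove the following.

1. For monotone queries with fading influence of width $b$, the final set can be released with error $5b\ln(2m/\beta)\ln(3/\delta)/\varepsilon$. For ranked influence, $\ln(3/\delta)$ becomes $\ln(6m/\delta)$ (Theorems 3 and 4).
2. For shrinking counts with thresholds at most $\tau$, pure DP is possible with error $O(\sqrt{\tau b\log(m/\beta)/\varepsilon}+b\log(m/\beta)/\varepsilon)$ (Theorem 5).
3. For shrinking counts of width one, releasing an accurate order requires error $\Omega(\min\{\sqrt m/\varepsilon,1/\delta\})$ in the worst case (Theorem 6).

## 2 Preliminaries

### 2.1 Differential Privacy

Two datasets are neighbors if one is obtained from the other by adding a record. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
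$$\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$$
for all neighbors $D,D'$ and all events $E$. The case $\delta=0$ is pure DP.

### 2.2 Sparse Vector Technique with Appending

A *state* $S\subseteq[m]$ is the set of queries answered positively so far. A public rule specifies the *queue* $Q(S)\subseteq[m]\setminus S$, so a positive answer may bring new queries into the queue. For $j\in Q(S)$, let $g_j(D,S)\in\mathbb R$ be the value of query $j$ minus its threshold. We omit $D$ when it is clear. The analyst specifies $Q$ and $g$ in advance, and all adaptivity is through $S$.

**Definition 1 (Monotone system).** The system is *monotone* if, whenever $j\in Q(S)$, $S\subseteq S'$ and $j\notin S'$, we have $j\in Q(S')$ and $g_j(D,S)\le g_j(D,S')$.

All systems below are monotone. Fix threshold offsets $\rho\in[-\infty,+\infty]^m$. A scalar offset stands for the constant vector.

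- A *$\rho$-run* is a sequence $j_1,j_2,\dots$ such that $j_a\in Q(S_{a-1})$ and $g_{j_a}(S_{a-1})\ge\rho_{j_a}$ for each $a$, where $S_a=\{j_1,\dots,j_a\}$.
- A set $S$ is *$\rho$-closed* if $g_j(S)<\rho_j$ for all $j\in Q(S)$.

**Proposition 1 (Order independence).** Every $\rho$-run lies inside every $\rho$-closed set. Hence all maximal $\rho$-runs have the same set $\mathrm{cl}(\rho)$, which is the least $\rho$-closed set. Raising $\rho$ can only shrink $\mathrm{cl}(\rho)$.

*Proof.* This is the usual least fixed point argument [4]. Suppose $j_a$ is the first entry of a run outside a closed set $C$. Then $j_a\in Q(C)$ and $g_{j_a}(C)\ge g_{j_a}(S_{a-1})\ge\rho_{j_a}$, a contradiction. The set of a maximal run is closed. Finally, a closed set stays closed when $\rho$ is raised. ∎

#### 2.2.1 Influence of a Record

A *profile* for neighbors $D,D'$ is a family of numbers
$$w_j(S)\ge|g_j(D,S)-g_j(D',S)|,\qquad j\in Q(S).$$
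It has *width* $b$ if $\sum_{j\in Q(S)}w_j(S)\le b$ for every $S$. The width bounds the $\ell_1$ sensitivity of the queue at one state.

**Definition 2.** A profile is *fading* if $w_j(S)\ge w_j(S')$ whenever $S\subseteq S'$ and $j\in Q(S)\cap Q(S')$. It is *ranked*, of width $b$, if for some random list $\pi$ of distinct queries,
$$w_j(S)=b\Pr[\,j\text{ is the first entry of }\pi\text{ outside }S\,].$$
A system has fading (or ranked) influence of width $b$ if every pair of neighbors has such a profile.

The profile may depend on the pair of datasets, and the queries need not be sums over records. Under either condition, one record can influence all $m$ queries during a run, even when $b=1$.

**Example (shrinking counts).** A *peeling system* has
$$g_j(D,S)=\tau_j-n_j(D,S),\qquad n_j(D,S)=\sum_{x\in D}\varphi_j(x,S),$$
where $\varphi_j(x,S)\in[0,1]$ is nonincreasing in $S$. It has width $b$ if $\sum_{j\in Q(S)}\varphi_j(x,S)\le b$ for all $x,S$. Every such system has fading influence of width $b$: take $w_j(S)=\varphi_j(x,S)$ for the added record $x$.

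**Example (frequent items).** Each record $x\subseteq[m]$ spreads one unit of weight evenly over its items that have not yet been selected. Thus $g_j(D,S)=\sum_{x\in D:\,j\in x}1/|x\setminus S|-T$. This system has ranked influence of width one, with $\pi$ a uniformly random ordering of $x$. No bound on $|x|$ is needed.

#### 2.2.2 Utility Metric

**Definition 3.** An *$\alpha$-accurate transcript* is a $(-\alpha)$-run whose set is $\alpha$-closed. An *$\alpha$-accurate set* is an $\alpha$-closed set contained in $\mathrm{cl}(-\alpha)$.

The first notion is the usual SVT guarantee. Each positive was at most $\alpha$ below its threshold when it was answered, and each remaining query is less than $\alpha$ above its threshold. By Proposition 1, the set of an accurate transcript is accurate. Moreover, every accurate set $S$ satisfies $\mathrm{cl}(\alpha)\subseteq S\subseteq\mathrm{cl}(-\alpha)$.

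## 3 Privacy Analysis Revisit

Let the offsets $\rho_j$ be independent logistic variables with distribution function $\Phi(z)=1/(1+e^{-\lambda z})$. Liu et al. require the survival function of their query noise to be log-Lipschitz. The logistic law has this property on both sides, because $\Phi'=\lambda\Phi(1-\Phi)$.

Write $F=\mathrm{cl}(\rho)$. Let $F^{-j}$ be the closure when $\rho_j$ is replaced by $+\infty$, that is, the state in which everything has stopped without $j$. If $j\in F$, then $j\in Q(F^{-j})$. The *exposure* of a profile $w$ is
$$W=\sum_{j\in F}w_j(F^{-j})\,u_j,\qquad u_j=1-\Phi\big(g_j(F^{-j})\big).$$
Here $u_j$ is the probability, given all other offsets, that $j$ stays negative forever.

**Theorem 1 (Privacy of the final set).** Let $w$ be a profile of width $b$ for $D,D'$. Suppose that $\mathbb E\,e^{W/\sigma}\le M$ for each of the systems $(1-t)g(D,\cdot)+t\,g(D',\cdot)$, $t\in[0,1]$. Then for every $\delta\in(0,1)$, the laws of $F$ under $D$ and $D'$ satisfy the $(\varepsilon,\delta)$-DP inequality with
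$$\varepsilon=(e^{\lambda\sigma}-1)\ln\big(Me^{b/\sigma}/\delta\big).$$

**Theorem 2 (Exposure bounds).** In every monotone system:

1. If $w$ is fading of width $b$, then $\mathbb E\,e^{W/(3b)}\le2$.
2. If $w$ is ranked of width $b$, then $\mathbb E\,e^{W/b}\le m+1$.

The proofs are in Appendices A and B.

**Takeaways.** First, a borderline comparison is free if its query would have turned positive later anyway. The exposure looks only at the most favorable state $F^{-j}$. A published transcript would also reveal *when* $j$ turned positive.

Second, the terms of $W$ refer to different counterfactual states, and they can be strongly dependent. For fading profiles we compare any $r$ terms with a process that stops and is restarted $r$ times. The choices at each restart have total weight at most $b$. Hence the $r$th elementary symmetric polynomial of the terms has expectation at most $b^r$.

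Third, this noise scheme needs some condition beyond the width, as Appendix C shows.

**Proposition 2.** For even $m$ there are two monotone systems with a common queue rule and a profile of width one, with the following property. If the two laws of $F$ satisfy $(1,\delta)$-DP with $\delta\le(2m^3)^{-1/2}$, then $\lambda=O(1/m)$.

## 4 Construction

### 4.1 Overview

**Algorithm 1 (Unordered SVT).**

1. Draw the offsets $\rho_1,\dots,\rho_m$ independently, once. Set $S=\emptyset$.
2. Take the next query $j$ from the queue. If $g_j(D,S)\ge\rho_j$, add $j$ to $S$ and enqueue any new members of $Q(S)$. Otherwise append $j$ to the queue.
3. Repeat step 2 until the queue is empty or a full traverse yields no positive.
4. Release $S$ as an unordered set.

There is no cap on positives, and a repeated query receives no fresh noise. The algorithm makes $O(m^2)$ comparisons and returns $\mathrm{cl}(\rho)$.

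**Theorem 3 (Privacy guarantee).** Let $0<\varepsilon\le1$ and $0<\delta<1$. Suppose a monotone system has fading or ranked influence of width $b$. Put $L=\ln(3/\delta)$ in the fading case and $L=\ln(6m/\delta)$ in the ranked case. Then Algorithm 1 with logistic offsets of rate $\lambda=\varepsilon/(5bL)$ is $(\varepsilon,\delta)$-DP.

**Theorem 4 (Utility guarantee).** In the setting of Theorem 3, let
$$\alpha=\frac{5bL\ln(2m/\beta)}{\varepsilon}.$$
With probability at least $1-\beta$, the unreleased sequence of positives is an $\alpha$-accurate transcript. In particular, the released set is $\alpha$-accurate.

Both theorems are proved in Appendix D. For comparison, the Laplace mechanism answers the queue at a *single* state with error $O(b\log(m/\beta)/\varepsilon)$. Traversing until nothing changes costs only a further factor $O(L)$.

### 4.2 Pure Privacy with Exponential Noise

In a peeling system, adding a record can only hinder positives. With exponential offsets, this gives one direction of pure DP. Subsampling supplies the other direction, by an observation of Ghazi et al. [5].

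**Theorem 5.** Consider a peeling system of width $b\ge1$ with all $\tau_j\in[0,\tau]$, where $\tau>0$. Put
$$p=1-e^{-\varepsilon},\qquad \ell=\ln(3m/\beta),\qquad \eta=\min\big\{\tfrac12,\sqrt{b\ell/(p\tau)}\big\}.$$
Keep each record independently with probability $p$. Run Algorithm 1 on the sample, with thresholds $p\tau_j$ and exponential offsets of rate $\eta/b$. This mechanism is $\varepsilon$-DP. With probability at least $1-\beta$, its output is an $\alpha$-accurate set for the original system, where
$$\alpha=4\sqrt{\tau b\ell/p}+4b\ell/p.$$

The proof is in Appendix E.

### 4.3 Application to Market Clearing

There are $k$ goods with public supplies $C_j$ and prices $v\in\{0,\dots,N\}^k$. A record $x$ has a demand $d(x,v)\in[0,1]^k$ with $\|d(x,v)\|_1\le b$. The goods are *substitutes* if $d_j(x,v)$ is nondecreasing in $v_i$ for all $i\ne j$. We assume neither quasilinear utilities nor a potential function, so prices may also be admission cutoffs.

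**Corollary 1.** For substitutes, $0<\varepsilon\le1$ and $0<\delta<1$, there is an $(\varepsilon,\delta)$-DP algorithm that outputs prices $v$ with the following property. Let $\alpha=5b\ln(2kN/\beta)\ln(3/\delta)/\varepsilon$. With probability at least $1-\beta$, every good $j$ satisfies
$$v_j>0\ \Rightarrow\ \sum_{x\in D}d_j(x,v)>C_j-\alpha,\qquad v_j<N\ \Rightarrow\ \sum_{x\in D}d_j(x,v+e_j)\le C_j+\alpha.$$

Thus all markets clear simultaneously, up to $\alpha$ units and one price step. The proof is in Appendix D.

## 5 Evaluation

Our evaluation is theoretical. We compare Algorithm 1 with all mechanisms that release a transcript.

### 5.1 The Cost of Releasing the Order

**Theorem 6.** For all positive integers $d$ and $\alpha$, there is a peeling system with $m=2d$ queries, width one and thresholds $5\alpha$, for which the following holds. Let $0<\varepsilon\le1$. Suppose an $(\varepsilon,\delta)$-DP mechanism outputs an $\alpha$-accurate transcript with probability at least $3/4$ on every dataset of $8\alpha$ records. Then
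$$\alpha\ge\min\Big\{\frac{\sqrt d}{192\,\varepsilon},\ \frac1{320\,\delta}\Big\}.$$

The mechanism may work offline and may choose any accurate order. The proof is in Appendix F.

### 5.2 Baselines

The table gives worst-case errors for peeling systems of width one, with $\beta=1/4$.

| Method | Output | Privacy | Error |
|---|---|---|---|
| SVT [2] with $c=m$ | transcript | pure | $O(m\log m/\varepsilon)$ |
| SVT [2] with $c=m$ | transcript | approximate | $O(\sqrt{m\log(1/\delta)}\,\log m/\varepsilon)$ |
| Any mechanism (Theorem 6) | transcript | approximate | $\Omega(\min\{\sqrt m/\varepsilon,1/\delta\})$ |
| Theorems 3 and 4 | set | approximate | $O(\log m\,\log(1/\delta)/\varepsilon)$ |
| Theorem 5 | set | pure | $O(\sqrt{\tau\log m/\varepsilon}+\log m/\varepsilon)$ |

For $\varepsilon=1$ and $\delta=1/m^2$, the optimal error for transcripts is $\sqrt m$ up to logarithmic factors. Algorithm 1 computes a transcript with error $O(\log^2m)$, and can safely release its set.

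## 6 Related Work

SVT originates in [1]. Lyu, Su and Li [6] survey its variants and show that those without fresh query noise are not private. Algorithm 1 also uses no fresh noise on a repeated query, but it withholds the transcript. The appending strategy, and the question of what can be gained by disclosing less, come from Liu et al. [3].

The closest techniques charge each record only for some of the outcomes it affects. They include the set cover analysis of Gupta et al. [7], PrivTree [8], the SVT of Kaplan, Mansour and Stemmer [9], target charging [10], and the subsampling method of [5]. Our factor $\log(1/\delta)$ has the same origin as in [7]: a long series of borderline decisions is unlikely to go the same way every time. Multidimensional AboveThreshold [11] keeps one threshold perturbation per coordinate and allows repeated queries, but it pays for all coordinates that a record ever affects. All these methods protect a transcript, so Theorem 6 applies to them.

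Hiding intermediate states also amplifies privacy for contractive noisy iterations [12]. Our processes need not be contractive, since one positive can trigger all the others.

Private market algorithms [13, 14] publish running counts or cutoffs. Hsu et al. [13] assume quasilinear bidders. For arbitrary preferences over $k$ schools, Kannan et al. [14] need capacities growing like $\sqrt k$. Corollary 1 applies to arbitrary substitutes of bounded demand, including multi-unit demand.

Our proofs borrow several standard ideas. The derivative in Appendix A is a Margulis–Russo formula [15]. The factorization in Appendix E is familiar from final-size calculations for epidemics [16], and the tail bound there follows [17]. Appendix F reduces to a fingerprinting argument [18, 19], which we give in full.

## 7 Conclusion

For monotone queries with fading or ranked influence, SVT can append and re-query until nothing changes, at a logarithmic factor over the cost of one Laplace release. The gain comes from omitting the order, which by itself can cost $\sqrt m$.

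We have not shown that the linear dependence on $b$, the product of logarithms, or the term $\sqrt\tau$ under pure DP is optimal. It also remains open whether a different mechanism achieves polylogarithmic error under a width bound alone.

## Appendix A. Proof of Theorem 1

Let $F^{+j}$ be the closure when $\rho_j$ is replaced by $-\infty$. Neither $F^{-j}$ nor $F^{+j}$ depends on $\rho_j$ or on the function $g_j$. We claim that
$$F=\begin{cases}F^{+j}\ni j&\text{if }j\in Q(F^{-j})\text{ and }\rho_j\le g_j(F^{-j}),\\ F^{-j}\not\ni j&\text{otherwise.}\end{cases}\tag{1}$$
Indeed, $F^{-j}\subseteq F\subseteq F^{+j}$ always holds. In the second case $F^{-j}$ is $\rho$-closed, so it equals $F$. In the first case, a maximal run for $F^{-j}$ followed by $j$ is a $\rho$-run, so $j\in F$. Then $F$ stays closed when $\rho_j=-\infty$, so it equals $F^{+j}$.

**The derivative.** For $\mathbf t\in[0,1]^m$, give query $j$ the value $(1-t_j)g_j(D,\cdot)+t_jg_j(D',\cdot)$. This system is monotone. Fix a family $E$ of sets and let $P(\mathbf t)=\Pr[F\in E]$. Put
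$$\Delta_j=g_j(D',F^{-j})-g_j(D,F^{-j})$$
if $j\in Q(F^{-j})$. Otherwise put $\Delta_j=0$ and $u_j=1$.

Integrate over $\rho_j$ using (1), and then use $\Phi'=\lambda\Phi(1-\Phi)$. This gives
$$\begin{aligned}\frac{\partial P}{\partial t_j}&=\lambda\,\mathbb E\Big[\Delta_ju_j(1-u_j)\big(\mathbf 1\{F^{+j}\in E\}-\mathbf 1\{F^{-j}\in E\}\big)\Big]\\&=\lambda\,\mathbb E\Big[\Delta_j\big(u_j\mathbf 1\{j\in F\}-(1-u_j)\mathbf 1\{j\notin F\}\big)\mathbf 1\{F\in E\}\Big].\end{aligned}$$
For fixed $\mathbf t$, almost surely no offset equals any of the finitely many query values. In that case $F^{\pm j}$ are locally constant in $\mathbf t$. By dominated convergence, the partial derivatives are continuous.

Let $p(t)=P(t,\dots,t)$ and sum over $j$. The terms with $j\in F$ total at most $W$ in absolute value. If $j\notin F$, then $F^{-j}=F$, so the remaining terms total at most $\sum_{j\in Q(F)}w_j(F)\le b$. Therefore
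$$|p'(t)|\le\lambda\,\mathbb E\big[(W+b)\mathbf 1\{F\in E\}\big].\tag{2}$$

**Integration.** The offsets have full support. Hence a set has positive probability exactly when it is the set of a $(-\infty)$-run, a condition that does not involve $t$. So either $p\equiv0$, or $p$ is positive throughout. Assume the latter.

Jensen's inequality gives $\mathbb E[W\mid F\in E]\le\sigma\ln(M/p(t))$. Put $y(t)=\ln(Me^{b/\sigma}/p(t))$. Then (2) gives $|y'|\le\lambda\sigma y$, so $y(1)\le e^{\lambda\sigma}y(0)$.

If $p(0)\le\delta$, the DP inequality is immediate. Otherwise,
$$\ln\frac{p(0)}{p(1)}=y(1)-y(0)\le(e^{\lambda\sigma}-1)\ln\big(Me^{b/\sigma}/\delta\big).$$
The argument is symmetric in $D$ and $D'$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Fading Profiles

For $j\in F$, put $z_j=w_j(F^{-j})u_j$. We prove that for every $r\ge1$,
$$\mathbb E\sum_{J\subseteq F,\ |J|=r}\ \prod_{j\in J}z_j\le b^r.\tag{3}$$

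Let $\mathbf j=(j_1,\dots,j_r)$ be a sequence of distinct queries. Let $U_a$ be the closure when the offsets of $j_1,\dots,j_{a-1}$ are set to $-\infty$ and those of $j_a,\dots,j_r$ are set to $+\infty$. Then $U_1\subseteq\dots\subseteq U_r$, and these sets depend only on offsets outside $\mathbf j$. Define
$$H(\mathbf j)=\prod_{a=1}^rw_{j_a}(U_a)\big(1-\Phi(g_{j_a}(U_a))\big)$$
if $j_a\in Q(U_a)$ for all $a$, and $H(\mathbf j)=0$ otherwise.

**Step 1: each product in (3) is at most a corresponding $H(\mathbf j)$.** Fix $\rho$ and a maximal $\rho$-run. Given $J\subseteq F$, list it as $\mathbf j$ in the order of this run. Let $V$ be the part of the run before $j_a$. It contains $j_1,\dots,j_{a-1}$ and none of $j_a,\dots,j_r$.

The sequence $V$ is a run for the offsets defining $U_a$, so $V\subseteq U_a$. Since $j_a\in Q(V)$ and $j_a\notin U_a$, we get $j_a\in Q(U_a)$.

It is also a run for the offsets defining $F^{-j_a}$, so $F^{-j_a}$ contains $j_1,\dots,j_{a-1}$. Consequently $F^{-j_a}$ is closed for the offsets defining $U_a$, and $U_a\subseteq F^{-j_a}$.

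Fading and monotonicity now give
$$w_{j_a}(F^{-j_a})\le w_{j_a}(U_a),\qquad u_{j_a}\le1-\Phi(g_{j_a}(U_a)).$$
Thus $\prod_{j\in J}z_j\le H(\mathbf j)$. Different sets $J$ give different sequences, so the left side of (3) is at most $\sum_{\mathbf j}\mathbb E\,H(\mathbf j)$.

**Step 2: summing over sequences.** Let $G_{\mathbf j}$ be the event that $j_a\in Q(U_a)$ and $\rho_{j_a}>g_{j_a}(U_a)$ for every $a$. The sets $U_a$ are independent of the offsets on $\mathbf j$, so
$$\mathbb E\,H(\mathbf j)=\mathbb E\Big[\mathbf 1_{G_{\mathbf j}}\prod_aw_{j_a}(U_a)\Big].$$

Let $C(j_1,\dots,j_{a-1})$ be the closure when the offsets of $j_1,\dots,j_{a-1}$ are $-\infty$ and all others are unchanged. It contains $U_a$. We claim that it equals $U_a$ on $G_{\mathbf j}$.

It suffices to check that $U_a$ is closed for these offsets. Only the queries $j_{a'}\in Q(U_a)$ with $a'\ge a$ need checking. For them,
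$$g_{j_{a'}}(U_a)\le g_{j_{a'}}(U_{a'})<\rho_{j_{a'}},$$
which proves the claim.

The set $C(j_1,\dots,j_{a-1})$ does not depend on the later entries of $\mathbf j$. Hence, for every $\rho$,
$$\sum_{\mathbf j}\mathbf 1_{G_{\mathbf j}}\prod_aw_{j_a}(U_a)\le\sum_{j_1\in Q(F)}w_{j_1}(F)\sum_{j_2\in Q(C(j_1))}w_{j_2}(C(j_1))\cdots\le b^r.$$
The last step applies the width bound to the $r$ sums, starting with the innermost. This proves (3).

**Step 3: the exponential moment.** We have $0\le z_j\le b$, and $\ln(1+s)\ge2s/3$ on $[0,1/2]$. Therefore
$$\mathbb E\,e^{W/(3b)}\le\mathbb E\prod_{j\in F}\Big(1+\frac{z_j}{2b}\Big)\le\sum_{r\ge0}2^{-r}=2.\qquad∎$$

### B.2 Ranked Profiles

The exposure is linear in $w$. By Jensen's inequality, it suffices to treat $b=1$ and a fixed list. Relabel the queries so that this list is $1,\dots,s$.

For $j\le s$, let $V_j$ be the closure when the offsets of $1,\dots,j-1$ are $-\infty$ and that of $j$ is $+\infty$. Let $X_j$ indicate that $j\in Q(V_j)$ and $\rho_j\le g_j(V_j)$. Put $\gamma_j=1-\Phi(g_j(V_j))$ if $j\in Q(V_j)$, and $\gamma_j=1$ otherwise.

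Since $F^{-j}\subseteq V_j$, equation (1) shows that $j\in F$ implies $X_j=1$.

Suppose $j\in F$ contributes to $W$. Then $F^{-j}$ contains $1,\dots,j-1$, so it is closed for the offsets defining $V_j$. Thus $F^{-j}=V_j$ and $u_j=\gamma_j$. Also $j\le K$, where $K$ is the length of the longest prefix of the list contained in $F$. It follows that
$$e^W\le\prod_{j\le K}X_je^{\gamma_j}\le\sum_{i=0}^s\ \prod_{j\le i}X_je^{\gamma_j}.$$

The factor $X_je^{\gamma_j}$ does not depend on $\rho_1,\dots,\rho_{j-1}$. Its integral over $\rho_j$ is $(1-\gamma_j)e^{\gamma_j}\le1$. Integrating $\rho_1,\rho_2,\dots$ in this order shows that each product has expectation at most one. Hence $\mathbb E\,e^W\le s+1\le m+1$. ∎

## Appendix C. Proof of Proposition 2

Let $h=m/2$ and $Q(S)=[m]\setminus S$. Group the $h$-subsets of $[m]$ by the sum of their elements modulo $m$, and let $\mathcal C$ be the largest class. No two members of $\mathcal C$ differ by a single swap, and
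$$|\mathcal C|\,2^{-m}\ge\tfrac1m\tbinom mh2^{-m}\ge(2m^3)^{-1/2}.$$

Let $g'_j(S)=1$ if $S\supseteq C\setminus\{j\}$ for some $C\in\mathcal C$ containing $j$, and $g'_j(S)=0$ otherwise. Let $g_j(S)=g'_j(S)\mathbf 1\{|S|\ge h\}$. Both systems are monotone. They differ only when $S\cup\{j\}\in\mathcal C$, which holds for at most one $j\notin S$. So there is a profile of width one.

Fix $C\in\mathcal C$. In both systems, every query outside $C$ has value zero at $C$. Under $g$, we have $F=C$ exactly when the offsets are nonpositive on $C$ and positive elsewhere. This has probability $2^{-m}$. Under $g'$, one offset on $C$ may instead lie in $(0,1]$. Hence
$$\Pr\nolimits_{g'}[F\in\mathcal C]\ge\big(1+h\tanh(\lambda/2)\big)\Pr\nolimits_g[F\in\mathcal C].$$
Since $\delta\le\Pr_g[F\in\mathcal C]$, privacy forces $h\tanh(\lambda/2)\le e$. ∎

## Appendix D. Proofs of Theorems 3 and 4 and Corollary 1

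**Theorem 3.** Apply Theorems 1 and 2. Take $(\sigma,M)=(3b,2)$ in the fading case and $(\sigma,M)=(b,m+1)$ in the ranked case. In both cases $\ln(Me^{b/\sigma}/\delta)\le L$ and $\lambda\sigma\le\frac35\cdot\frac\varepsilon L$. Now $\varepsilon/L\le1$, and $e^{3s/5}-1\le s$ on $[0,1]$. The privacy parameter is therefore at most $\varepsilon$. ∎

**Theorem 4.** We have $\Pr[\max_j|\rho_j|>\alpha]\le2me^{-\lambda\alpha}=\beta$. Outside this event, every $\rho$-run is a $(-\alpha)$-run, and every $\rho$-closed set is $\alpha$-closed. ∎

**Corollary 1.** Use a query $(j,l)$ for each good $j$ and each $l\in[N]$. A positive answer lowers price $j$ from $l$ to $l-1$. Let $v_j(S)$ be the largest $l$ with $(j,l)\notin S$, or $0$ if there is none. The queue consists of the queries $(j,v_j(S))$ with $v_j(S)>0$. Give $(j,l)$ the threshold $C_j$, and set $\varphi_{(j,l)}(x,S)=d_j(x,v(S))$.

While $(j,l)$ waits, price $j$ stays at $l$ and the other prices can only fall. So this is a peeling system of width $b$ with $kN$ queries. Release $v=v(F)$ and apply Theorems 3 and 4.

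The first inequality says that $F$ is $\alpha$-closed. For the second, suppose $v_j<N$. Then $(j,v_j+1)$ turned positive at a state where the demand for $j$ was at most $C_j+\alpha$. The other prices have only fallen since then, so the demand for $j$ at $v+e_j$ is no larger. ∎

## Appendix E. Proof of Theorem 5

Let $P_Z(S)$ be the probability that Algorithm 1 outputs $S$ on a fixed sample $Z$.

**Privacy.** The output is $S$ exactly when $S$ is the set of a run and $S$ is closed. The first event depends on the offsets in $S$, and the second on those in $Q(S)$. They are therefore independent.

Adding a record $x$ lowers the query values, so the first event becomes no more likely. The second event has probability
$$\prod_{j\in Q(S)}\exp\Big(-\frac\eta b\max\{p\tau_j-n_j(Z,S),0\}\Big),$$
which grows by a factor of at most $e^\eta$. Thus
$$P_{Z+x}(S)\le e^\eta P_Z(S).\tag{4}$$

Now let $Z$ be the random sample of $D$. On $D+x$, the output probability is $\mathbb E[(1-p)P_Z(S)+pP_{Z+x}(S)]$. As $e^\eta\le2$, this lies between $1-p$ and $1+p$ times $\mathbb E\,P_Z(S)$. Both factors lie in $[e^{-\varepsilon},e^\varepsilon]$.

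**Containment.** Let $S^*=\mathrm{cl}(-\alpha)$ for the original system and dataset. This is a fixed set. For $j\in Q(S^*)$, the mean $\mu$ of $n_j(Z,S^*)$ satisfies
$$\mu>p\tau_j+p\alpha\ge p\tau_j+\sqrt{2p\tau_j\ell}+2\ell.$$
This implies $\mu-\sqrt{2\mu\ell}\ge p\tau_j$. By the Chernoff bound, $n_j(Z,S^*)>p\tau_j$ except with probability $e^{-\ell}$. The offsets are nonnegative. So with probability at least $1-\beta/3$, the set $S^*$ is closed on the sample, and $F\subseteq S^*$.

**Closedness.** For any set $R$ of records of $D$, equation (4) gives
$$\Pr[R\subseteq Z,\ F=S]=p^{|R|}\,\mathbb E\,P_{Z\cup R}(S)\le(pe^\eta)^{|R|}\Pr[F=S].$$
Fix $j\in Q(S)$. Use $(1+\eta)^\varphi\le1+\eta\varphi$ for $\varphi\in[0,1]$, and expand the product over records. We obtain
$$\mathbb E\big[(1+\eta)^{n_j(Z,S)}\mid F=S\big]\le\prod_{x\in D}\big(1+\eta pe^\eta\varphi_j(x,S)\big)\le e^{\eta pe^\eta n_j(D,S)}.$$
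Apply Markov's inequality, the bound $\ln(1+\eta)\ge\eta e^{-\eta}$, and a union bound over $Q(S)$. Then average over $S$. With probability at least $1-\beta/3$, all $j\in Q(F)$ satisfy
$$p\,n_j(D,F)\ge e^{-2\eta}n_j(Z,F)-\ell/\eta.$$

With probability at least $1-\beta/3$, all offsets are at most $b\ell/\eta$. Since $F$ is closed on the sample, we then have $n_j(Z,F)>p\tau_j-b\ell/\eta$. Combining the two bounds gives
$$p\big(\tau_j-n_j(D,F)\big)<2\eta p\tau+\frac{2b\ell}\eta\le4\sqrt{p\tau b\ell}+4b\ell=p\alpha.$$
So $F$ is $\alpha$-closed. The three failure probabilities sum to $\beta$. ∎

## Appendix F. Proof of Theorem 6

**The system.** Records are vectors $x\in\{0,1\}^d$. Stage $t\in[d]$ has two queries, $(t,0)$ and $(t,1)$. They enter the queue once every earlier stage has a positive. Query $(t,a)$ has threshold $5\alpha$. It counts a record $x$ exactly when $x_t=a$ and $(t,1-a)\notin S$.

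These counts are nonincreasing in $S$. Within the queue, only the first stage without a positive counts any records, and it counts each record once. So the width is one.

Let $n=8\alpha$, and let $K_t$ be the number of records with $x_t=1$. An $\alpha$-accurate transcript has a positive in every stage. Otherwise, the first stage without one would have a query with count at most $4\alpha$, and the final set would not be $\alpha$-closed. Moreover, the first positive of each stage has count at most $6\alpha$.

For any output, let $y_t=1$ if $(t,0)$ is the first query of stage $t$ to appear, and $y_t=0$ otherwise. For an accurate transcript,
$$K_t>6\alpha\ \Rightarrow\ y_t=1,\qquad K_t<2\alpha\ \Rightarrow\ y_t=0.\tag{5}$$

**The test statistic.** Draw $\theta_1,\dots,\theta_d$ independently and uniformly from $[0,1]$. Draw $n$ records with independent $\mathrm{Bernoulli}(\theta_t)$ coordinates. Each $K_t$ is then uniform on $\{0,\dots,n\}$.

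Choose one record $z$ uniformly at random, and let $k_t=K_t-z_t$. Given the other records, the bits $z_t$ are independent with means $s_t=(k_t+1)/(n+1)$. Define
$$\xi_t=\frac{z_t-s_t}{s_t(1-s_t)}\,\mathbf 1\{2\alpha-1\le k_t\le6\alpha\}.$$
In this range both $s_t$ and $1-s_t$ are at least $2/9$, so $|\xi_t|\le5$.

**Accuracy forces correlation.** Averaging over the choice of $z$ gives
$$\mathbb E[\xi_t\mid D]=\frac{n+1}n\big(\mathbf 1\{K_t=6\alpha+1\}-\mathbf 1\{K_t=2\alpha-1\}\big).$$
Given $D$, the output does not depend on which record was chosen. By (5),
$$\mathbb E\langle y,\xi\rangle\ge\frac dn\Big(\frac34-\frac14\Big)=\frac d{16\alpha}.\tag{6}$$

**Privacy limits correlation.** Let $y'$ be obtained by running the mechanism with $z$ removed. Given the other records and $y'$, the variables $\xi_t$ are independent with mean zero. Hence the positive and negative parts of $\langle y',\xi\rangle$ have the same expectation, which is at most $\frac52\sqrt d$.

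Condition on $D$ and $z$, and apply DP separately to the positive and negative parts of $\langle\cdot,\xi\rangle$. Both take values in $[0,5d]$. After averaging,
$$\mathbb E\langle y,\xi\rangle\le(e^\varepsilon-e^{-\varepsilon})\tfrac52\sqrt d+10\delta d\le6\varepsilon\sqrt d+10\delta d.$$
Together with (6), this gives $1/(16\alpha)\le6\varepsilon/\sqrt d+10\delta$, which implies the stated bound. ∎
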